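# The worst-case sample complexity of cryo-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the moments of order $O(L)$ of uniformly oriented tomographic projections determine every molecule of bandlimit $L$ up to rotation and reflection. No genericity is assumed, and the bound does not depend on the number of radial shells. Moments of order $4L-6$ are sometimes necessary. The minimax sample complexity of cryo-electron microscopy at noise level $\sigma$ is therefore $\sigma^{\Theta(L)}$, the same law that governs multi-reference alignment on the circle. The proof compares the degrees of successive linear projections of the algebraic variety of noiseless images.

## 1. Introduction

In cryo-electron microscopy (cryo-EM), a molecule must be reconstructed from very noisy projections taken in unknown directions. At high noise, the number of images required is governed by the number of moments needed to identify the molecule. This paper determines that number in the worst case, up to an absolute constant factor.

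### 1.1 Multi-reference alignment and cryo-EM

Bandeira, Rigollet and Weed [BRW17] isolated three features of cryo-EM: a latent rotation, a tomographic projection, and high noise. They set the projection aside and replaced $\mathrm{SO}(3)$ by the circle. For signals of bandlimit $L\ge2$ whose nonzero Fourier coefficients are bounded below, they obtained the minimax rate $\sigma^{2L-1}/\sqrt n$. The exponent $2L-1$ is the number of moments that separates all orbits.

The corresponding question for cryo-EM remained. A linear answer is not evident: the group has dimension three, and the projection hides every correlation between frequencies that are not coplanar.

### 1.2 Prior work: generic molecules

Reconstruction from moments goes back to Kam [Kam80]. The principle that $d$ moments cost $\sigma^{2d}$ samples was extended to projected models in [APS18, BBK+23]. For *generic* molecules with enough radial shells, three moments suffice locally [FLS+24], and globally under a condition on the shell counts [BBE+26]. These results give no bound for the remaining molecules, and hence no minimax rate.

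Results for unprojected models transfer automatically to cryo-EM only up to order two [BBE26]. Identifiability from the entire law of an image was studied by Panaretos [Pan09], without a bound on the number of moments. We do not use that work.

### 1.3 The variety of images

The noiseless images sweep out a variety $X$ of dimension at most three. Moments of order $2k$ reveal its equations of degree $k$. Since $X$ has degree $O(L^3)$, elimination only provides equations of degree $O(L^3)$.

We instead reveal the Fourier coefficients of the image one at a time, starting from the highest frequency. We show that each step multiplies the degree by $O(L)$, and deduce that equations of degree $O(L)$ identify $X$. The tangent spaces of $X$ then recover the molecule. This plan can fail only when the leading harmonic is a monomial in two linear forms. There we use the values of the moments as well as the equations.

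### 1.4 The model

A *molecule* of bandlimit $L$ on $K$ shells is a tuple $F=(F^1,\dots,F^K)$ of real polynomials of degree at most $L$, restricted to $S^2$. The shell $F^k$ represents the real minus the imaginary part of the Fourier transform of the density on the $k$th sphere. By the Fourier slice theorem, a noiseless image is
$$f(\varphi)=F\big(U(\cos\varphi,\sin\varphi,0)^\top\big),\qquad U\sim\mathrm{Haar}(\mathrm{SO}(3)).$$
We identify $f$ with its coefficient vector in $\mathbb R^{K(2L+1)}$ and observe $n$ independent copies of $f+\sigma\varepsilon$, where $\varepsilon$ is standard Gaussian and independent of $U$.

The law of $f$ depends only on the $\mathrm O(3)$-orbit of $F$. The loss is therefore $\rho(F,F')=\min_{g\in\mathrm O(3)}\|F-F'\circ g\|_{L^2}$.

### 1.5 Organization of the paper

Section 2 states the results, and Section 3 studies $X$. Sections 4 and 5 prove the upper and lower bounds. The proofs of three lemmas are deferred to the appendices.

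### 1.6 Notation

Constants in $O(\cdot)$ and $\lesssim$ are absolute. We write $Q(x)=x\cdot x$, extended bilinearly to $\mathbb C^3$, and call $\{Q=0\}$ the *cone*, or projectively the *conic*. A *form* is a homogeneous polynomial. The average over a compact group $H$ is $\langle\cdot\rangle_H$, and $(x)_j$ is the rising factorial.

## 2. Main results

Let $d=d(L,K)$ be the least integer such that any two molecules with the same tensors $\mathbb E f^{\otimes m}$, $m\le d$, lie in the same $\mathrm O(3)$-orbit.

**Theorem 1.** *For $L\ge3$ and $K\ge1$, we have $d(L,K)\ge4L-6$. If $L$ is odd, then $d(L,K)\ge4L-2$.*

Our main result is the matching upper bound.

**Theorem 2.** *There is an absolute constant $C_0$ such that $d(L,K)\le C_0L$ for all $L,K\ge1$.*

**Theorem 3.** *Let $L\ge3$. There are $c,C,\kappa>0$, depending only on $L$ and $K$, such that for all $\sigma\ge1$ and $n\ge1$,*
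$$c\Big(\frac{\sigma^{2d}}n\wedge1\Big)^{1/(2d)}\le\inf_{\hat F}\sup_{\|F\|\le1}\mathbb E\,\rho(\hat F,F)\le C\Big(\frac{\sigma^{2d}}n\Big)^{\kappa}.$$
*Thus the minimax risk tends to zero if and only if $n/\sigma^{2d}\to\infty$, where $d=\Theta(L)$.*

We make two comments. First, Theorem 2 covers a single shell, symmetric molecules, and arbitrary patterns of vanishing coefficients. Passing from the circle to $\mathrm{SO}(3)$ and adding the projection changes the exponent of [BRW17] by only a bounded factor.

Second, we do not determine the best $C_0$ or the best $\kappa$, and we make no claim about computation.

## 3. The variety of images

### 3.1 Observables and coordinates

Until the end of Section 4.3, $F$ and $F'$ have the same moments up to order $C_0L$, where $C_0$ is chosen last. An *observable* is a complex polynomial $\Psi$ in the Fourier coefficients of the image. We write $\Psi'$ when it is evaluated for $F'$. Since $\mathbb E|\Psi|^2=\mathbb E|\Psi'|^2$,

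$$\text{an observable of degree }O(L)\text{ vanishes identically for }F\text{ iff it does for }F'.\tag{3.1}$$

The even and odd parts of a shell occupy different Fourier modes, so we treat them as separate shells. By (3.1), corresponding shells of $F$ and $F'$ have the same degree. We represent each by a form of that degree. If all shells are constant, the first moment gives $F=F'$.

Otherwise, adjoin to both molecules the tenth power of a fixed shell of maximal degree. This costs a factor of ten in the order of the moments. Call the new shell $F_*$ and its degree $N$. Then $10\le N\le10L$ and $Q\nmid F_*$.

The group $\mathrm{SO}(3,\mathbb C)$ acts simply transitively on
$$\mathcal V=\{(\xi,\eta)\in\mathbb C^3\times\mathbb C^3:\ Q(\xi)=Q(\eta)=0,\ \xi\cdot\eta=\tfrac12\}.$$
A rotation with columns $U_1,U_2,\mathbf n$ gives the *real point* $\xi=(U_1-\mathrm iU_2)/2$, $\eta=\bar\xi$. Real points are Zariski dense. With $t=e^{\mathrm i\varphi}$, the image is $f=F(t\xi+\eta/t)$. Let $X$ be the Zariski closure of the set of images.

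The Fourier coefficients $u_j$ of $F_*$, of frequency $N-2j$, are given by $F_*(\xi+t\eta)=\sum_ju_jt^j$. Put $e(z)=\big(\mathrm i\frac{1-z^2}2,\frac{1+z^2}2,\mathrm iz\big)$. A dense chart of $\mathcal V$ is
$$\xi=y\,e(z),\qquad\eta=y^{-1}\big(s^2e(z)+s\,\partial_ze+\tfrac12\partial_z^2e\big).$$
In this chart $u_j=y^{N-2j}p_j(z,s)$. The polynomial $p_j$ has degree at most $2N$ in $z$. It has degree exactly $2j$ in $s$, with leading coefficient $\binom NjF_*(e(z))$.

Let $\mathcal L\ni u_0$ be a space of observables of degree at most one. It maps $\mathcal V$ rationally to projective space. Write $Y(\mathcal L)$ for the closure of the image and $\deg\mathcal L$ for its degree. Write $\operatorname{sdeg}\mathcal L$ for the degree of the image of a generic surface $\Sigma_z=\{z=\text{const}\}$. Both degrees are monotone in $\mathcal L$, because linear projection does not increase degree.

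We use the spaces
$$\mathcal Y_R=\operatorname{span}(u_0,\dots,u_R),\qquad\mathcal X_R=\operatorname{span}(1,u_0,\dots,u_R),$$
and the space $\mathcal X$ of all observables of degree at most one, for which $Y(\mathcal X)=\overline X$. Their images are linear projections of toric varieties associated with boxes. Hence, for $R\ge1$,
$$\deg\mathcal Y_R\le48NR^2,\quad\deg\mathcal X_R\le48N^2R,\quad\deg\mathcal X\le48N^3,\quad\operatorname{sdeg}\mathcal Y_R\le8R^2.\tag{3.2}$$

### 3.2 From moments to varieties

We use two bounds on the Hilbert function $h_Y$ of a reduced variety $Y\subset\mathbb P^M$ of pure dimension $r$. Suppose that each component of $Y$ is a component of the zero set of one family of forms of degree at most $\delta$. Put $m=(M-r)(\delta-1)$. Then, for $k>m$,
$$\deg Y\binom{k-m+r}r\le h_Y(k)\le\deg Y\binom{k+r}r.\tag{3.3}$$
The upper bound holds for all $Y$ and $k$ [Cha89]. The lower bound is from [CP99]. Comparing the two to produce an auxiliary hypersurface is a device used in [AV09].

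**Proposition 4.** *Let $\mathcal Y_0=\mathcal L_0\subset\dots\subset\mathcal L_q\subset\mathcal X$. Suppose that $\deg\mathcal L_{i+1}\lesssim N\deg\mathcal L_i$ for all $i$, for both $F$ and $F'$. Then $Y(\mathcal L_q)=Y'(\mathcal L_q)$.*

*Proof.* Let $\delta_i$ be the larger of the two degrees of $\mathcal L_i$. Choose $D=O(N)$ with $\delta_{i+1}\le D\delta_i$ and $\delta_q\le D^3$. Starting from $i=0$, jump to the last index whose $\delta$ is at most $D\delta_i$, and repeat. Two jumps multiply $\delta$ by more than $D$, so there are at most seven jumps.

Start a list with $u_0$. At each jump, append five generic elements of the new space, one at a time. Five suffice to attain the degree of that space. The list has bounded length.

We prove by induction that the two images defined by the list coincide, and form a component of the zero set of forms of degree $O(N)$. Let $Y$ be the current common image, of dimension $r$. Appending one element gives varieties $Z,Z'$ of degree at most $D\deg Y$. They lie in the cone $\widehat Y$ over $Y$ and dominate $Y$. If both equal $\widehat Y$, we are done.

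Otherwise, say $\dim Z=r$. By (3.3), $h_{\widehat Y}(k)>h_Z(k)$ for some $k=O(N)$. So a form of degree $k$ vanishes on $Z$ but not on $\widehat Y$. By (3.1) it vanishes on $Z'$ too. Thus $Z$ and $Z'$ are $r$-dimensional components of the zero set of forms of degree $O(N)$. If they were distinct, (3.3) would give
$$h_{Z\cup Z'}(k')>\min\big(h_Z(k'),h_{Z'}(k')\big)$$
for some $k'=O(N)$. But these three numbers are equal by (3.1).

At the end, $Y(\mathcal L_q)$ and $Y'(\mathcal L_q)$ have the same generic projection to $\mathbb P^4$. They are irreducible of dimension at most three, so they are equal. ∎

Our lower bounds on degrees come from the next lemma. Its proof is the standard counting argument for Siu's inequality [Laz04, Theorem 2.2.15].

**Lemma 5.** *If $\mathcal L\subset\mathcal M$ and $\dim Y(\mathcal L)=3$, then*
$$\frac{\deg\mathcal M}{\operatorname{sdeg}\mathcal M}\ge\frac{\deg\mathcal L}{3\operatorname{sdeg}\mathcal L}.$$

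*Proof.* Fix $\theta>0$ smaller than the right side. For large $k$, take $\lfloor\theta k\rfloor$ generic surfaces $\Sigma_z$. Their images are distinct surfaces. Vanishing on each imposes at most $\operatorname{sdeg}\mathcal L\binom{k+2}2$ conditions, while $h_{Y(\mathcal L)}(k)\sim k^3\deg\mathcal L/6$. So some form of degree $k$ vanishes on all of them but not on $Y(\mathcal L)$. Pull it back to $Y(\mathcal M)$. Bézout's theorem gives $k\deg\mathcal M\ge\lfloor\theta k\rfloor\operatorname{sdeg}\mathcal M$. ∎

### 3.3 Recovering the variety

Put
$$E(t)=\sum_{j=0}^N\frac{(N-j)!}{N!}u_jt^j,\qquad E(t)E(\lambda t)E(-(1+\lambda)t)=\sum_rS_{r,\lambda}t^r.$$
Replacing $\eta$ by $\eta+c\xi$ multiplies $E$ by $e^{ct}$ modulo $t^{N+1}$. So $S_{r,\lambda}$ is unchanged for $r\le N$; it is a classical semi-invariant. It has degree $r$ in $\eta$. In our chart it therefore equals $y^{3N-2r}$ times a polynomial of degree *at most $r$* in $s$.

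Call an integer $R\in[10,N]$ a *gap* if $S_{r,\lambda}=0$ on $\mathcal V$ for all $\lambda$ and all $R/10<r\le R$. By (3.1), $F$ and $F'$ have the same gaps. The following lemma is proved in Appendix A.

**Lemma 6.** *Let $R$ be a gap and $\beta=\lfloor R/10\rfloor$. There is a real form $F_1=\ell^{N-\beta}G$, with $\ell$ real linear and $\deg G=\beta$, that has the same $u_0,\dots,u_R$ as $F_*$.*

*If $\dim Y(\mathcal Y_R)\le2$, then either $F_1$ is a polynomial in $\ell$ and $Q$, or $F_1=c\ell^a\ell_2^b$ with $a>b\ge1$ and $\ell,\ell_2$ independent real linear forms.*

**Proposition 7.** *Either $X=X'$, or there is a gap $R$ such that $Y(\mathcal Y_R)$ and $Y'(\mathcal Y_R)$ both have dimension at most two.*

*Proof.* **Step 1: surfaces.** Suppose $R$ is not a gap, and choose $S_{r,\lambda}\ne0$ with $R/10<r\le R$. On a generic $\Sigma_z$, the function $S_{r,\lambda}/(u_0^2u_r)$ depends only on $s$ and vanishes to order at least $r$ at infinity. The function $u_R/u_0$ has degree $2R$ in $y^{-1}$. Together they define a generically finite map of degree at least $2rR$. Similarly, for any $R\ge1$, the map $(u_0,u_R)$ has degree $2NR$ on $\Sigma_z$.

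Assume that $\mathcal Y_{10}$ is generically finite on $\Sigma_z$. This holds if $10$ is not a gap, as just shown, and also if $\dim Y(\mathcal Y_{10})=3$. Then every $\mathcal L\supset\mathcal Y_{10}$ maps $\Sigma_z$ with degree at most $800$, again by the toric bound. The fibers above are cut out by a cubic and a hyperplane, or by two hyperplanes. Bézout's theorem gives, for $R\ge10$,
$$\operatorname{sdeg}\mathcal Y_R\gtrsim R^2\ \text{ if }R\text{ is not a gap},\qquad\operatorname{sdeg}\mathcal X_R\gtrsim NR.\tag{3.4}$$

**Step 2: up to the first gap.** Let $R_0$ be the first gap, or $N$ if there is none. We claim that
$$\deg\mathcal Y_R\gtrsim R^2\qquad(10\le R\le R_0).\tag{3.5}$$
The case $R=10$ is trivial, and by monotonicity it suffices to treat $R<R_0$. As long as $Y(\mathcal Y_R)$ is a surface, its degree is $\operatorname{sdeg}\mathcal Y_R$, and (3.4) applies. At the first index $R_1\ge10$ where it is a threefold, monotonicity and (3.2) give $\deg\mathcal Y_{R_1}\gtrsim R_1^2\gtrsim\operatorname{sdeg}\mathcal Y_{R_1}$. For larger $R$, apply Lemma 5 with $\mathcal L=\mathcal Y_{R_1}$ and use (3.4).

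By (3.2) and (3.5), Proposition 4 applies to
$$\mathcal Y_0\subset\mathcal Y_{10}\subset\mathcal Y_{11}\subset\dots\subset\mathcal Y_{R_0}.$$
If there is no gap, we can append $\mathcal X$, since $\deg\mathcal X\lesssim N^3\lesssim N\deg\mathcal Y_N$. Then $X=X'$.

**Step 3: after the first gap.** We now know that $Y(\mathcal Y_{R_0})=Y'(\mathcal Y_{R_0})$, and we may assume that this is a threefold. By Lemma 6, each $u_j$ with $j\le R_0$ equals $\ell(\xi)^{N-\beta-R_0}$ times a polynomial of degree at most $2R_0$ in $(\xi,\eta)$.

Take three generic elements of $\mathcal X_{R_0}$ and eliminate the constant from two of them. Off $\{\ell(\xi)=0\}$, we obtain equations of degrees at most $2R_0$, $2R_0$ and $N$ on $\mathcal V$. Therefore
$$\deg\mathcal X_{R_0}\lesssim NR_0^2\lesssim N\deg\mathcal Y_{R_0}.$$
Lemma 5 with $\mathcal L=\mathcal Y_{R_0}$, together with (3.4), gives $\deg\mathcal X_R\gtrsim NR$ for $R\ge R_0$. By (3.2), the chain can be continued by $\mathcal X_{R_0}\subset\dots\subset\mathcal X_N\subset\mathcal X$. Hence $X=X'$. ∎

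### 3.4 Recovering the molecule from the variety

A *primitive monomial* is either a real linear form, or a product $\ell_1^{a_0}\ell_2^{b_0}$ of independent real linear forms with coprime positive exponents.

**Proposition 8.** *If $X=X'$, then either $\rho(F,F')=0$, or each of $F$ and $F'$ is, on $S^2$, a vector of polynomials in a single primitive monomial.*

*Proof.* Consider the invariant vector fields on $\mathcal V$
$$D_0=(\xi,-\eta),\qquad D_+=(0,\xi\times\eta),\qquad D_-=(\eta\times\xi,0).$$
The bracket $[D_+,D_-]$ is a nonzero multiple of $D_0$. Put $\nu(t)=(\xi\times\eta)\cdot\nabla F(t\xi+\eta/t)$. Then $D_+f=\nu/t$ and $D_-f=-t\nu$. So $tD_++t^{-1}D_-$ annihilates $f(t)$, for every molecule.

Call $F$ *degenerate* if, at a generic point of $\mathcal V$, there is a nontrivial relation
$$\alpha(t)D_0f+\beta(t)\nu=0,\qquad\alpha\in\operatorname{span}(t,t^{-1}),\quad\beta\in\operatorname{span}(t^2,1,t^{-2}).\tag{3.6}$$

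**Nondegenerate molecules.** If $F$ is not degenerate, then $\mathcal V\to X$ is generically an immersion. Since $X=X'$, there is a local biholomorphism $\Xi$ of $\mathcal V$ such that the image of $F$ at $\Xi(v)$ is the image of $F'$ at $v$. Both $D_0$ and $\Xi_*D_0$ act on $f$ as $t\partial_t$, so they are equal.

Moreover, $t\,\Xi_*D_++t^{-1}\Xi_*D_-$ annihilates $f(t)$. Expanded in the basis $D_0,D_\pm$, this is a relation of the form (3.6). It must be trivial, which forces $\Xi_*D_\pm=\lambda D_\pm$ for a single function $\lambda$. Taking the bracket gives $\lambda^2=1$.

The map $v\mapsto-v$ preserves $D_0$ and reverses $D_\pm$. So one of $\pm\Xi$ preserves all three fields, and is given by an element of $\mathrm{SO}(3,\mathbb C)$. Thus $F$ and $F'$ lie in one $\mathrm O(3,\mathbb C)$-orbit. Polynomial invariants separate the real orbits of a compact group, so $\rho(F,F')=0$. The same argument applies if $F'$ is nondegenerate.

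**Degenerate molecules.** Let $V$ be the real field $x\times\nabla F_*$ divided by the greatest common divisor of its entries. It generically spans the kernel of $dF_*$ on the sphere, and it has no nontrivial zero on a generic plane.

Relation (3.6) gives a nonzero homogeneous quadratic field along that plane, tangent to the sphere and annihilating every shell. This field is a polynomial multiple of $V$. Hence $V$ annihilates every shell and has degree at most two. Since $x\cdot V=0$, we may write $V=x\times Bx$ with a real matrix $B$, after multiplying $V$ by a linear form if necessary.

Subtracting a scalar from $B$, we arrange that $x\cdot Bx=\ell_1\ell_2$ with real linear forms $\ell_i$. Let $P$ be a form of degree $m>0$, annihilated by $V$ and not divisible by $Q$. The equation $\det(x,Bx,\nabla P)=0$ and Euler's identity give
$$Bx\equiv\ell_1\ell_2\,\frac{\nabla P}{mP}\pmod x\qquad\text{on the cone}.\tag{3.7}$$
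A matrix having every vector of the cone as an eigenvector is scalar. Since $V\ne0$, it follows that $\ell_1\ell_2\ne0$.

By (3.7), the zeros of $F_*$ on the conic lie on $\{\ell_1\ell_2=0\}$. They come in conjugate pairs, so $F_*=c\ell_1^a\ell_2^b$ on the cone. Then (3.7) gives $Bx=(a\ell_2\nabla\ell_1+b\ell_1\nabla\ell_2)/N$ up to a scalar matrix. So $V$ annihilates the primitive monomial $M$ of which $\ell_1^a\ell_2^b$ is a power, up to a constant.

By (3.7) again, every shell agrees on the cone with a constant times a power of $M$. Subtract this term, divide by $Q$, and use induction on the degree. ∎

## 4. Minimax upper bounds

Propositions 7 and 8 and Lemma 6 leave two situations:

* **(I)** Both $F_*$ and $F_*'$ share $u_0,\dots,u_{10}$ with a form of one of the two types in Lemma 6.
* **(II)** Each of $F$ and $F'$ is a vector of polynomials in a primitive monomial.

We will align the first few $u_j$ of the two molecules, and use them to test the first place where the molecules differ.

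### 4.1 The first difference

Let $H_\infty\cong\mathrm O(2)\times\mathbb Z_2$ be the stabilizer in $\mathrm O(3)$ of the $x_3$-axis. Let $T\cong\mathrm{SO}(2)$ be its identity component.

**Lemma 9.** *Let $H\subset\mathrm O(3)$ be $H_\infty$ or a group of order at most $8$, and suppose that $F'\notin HF$. There is a monomial observable $\Psi$ of degree $O(N)$ such that*
$$\Delta=\langle\Psi-\Psi'\rangle_H$$
*is nonzero and has degree $O(N)$ in $\eta$.*

*If $H$ is finite, $\Delta$ can be taken to be a form in $\xi$ alone, of degree at most $8N$. If in addition $F$ and $F'$ are polynomials in the same primitive monomial $M$, and $H$ preserves $M$ up to sign, then $\Delta$ can be taken proportional to a power of $M(\xi)$.*

*Proof.* List the harmonic components shell by shell, in decreasing degree within each shell, including those that vanish. If $P$ is the component of degree $m$, the Fourier coefficient of frequency $m$ equals $P(\xi)$ plus a contribution from earlier components. The coefficient of frequency $m-2$ equals $P_+(\xi)+\eta\cdot\nabla P(\xi)$ plus such a contribution. Here $P_+$ is the component of degree $m-2$, taken to be zero if $m=1$.

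Group the components into *blocks* $b_1,b_2,\dots$. Each block is a single function $P(\xi)$, with one exception. If $H=H_\infty$, take the first component that fails to be $T$-invariant in $F$ or in $F'$, if there is one, and form the *special block*
$$b=\big(P(\xi),\ P_+(\xi)+\eta\cdot\nabla P(\xi)\big).\tag{4.1}$$
A block determines its harmonics. Let $H_i$ be the stabilizer in $H$ of $b_1,\dots,b_i$. The Fourier coefficients corresponding to $b_i$ are $o_i=b_i+B_i$, where $B_i$ depends only on earlier blocks and is $H_{i-1}$-invariant.

Replace $F'$ by an $H$-translate sharing the longest initial segment of blocks with $F$. Then, for some $q$, we have $b_i'=b_i$ for $i<q$, and $b_q'\notin H_{q-1}b_q$. For $i=q,\dots,1$, choose a multi-index $\alpha_i$ of least degree for which the following function is nonzero:
$$\Delta_{q-1}=\langle b_q^{\alpha_q}-b_q'^{\,\alpha_q}\rangle_{H_{q-1}},\qquad\Delta_{i-1}=\langle b_i^{\alpha_i}\Delta_i\rangle_{H_{i-1}}\quad(i<q).$$

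These multi-indices exist and satisfy the following bounds.

* If $b_q$ is ordinary, $H_{q-1}$ acts on $b_q$ and $b_q'$ through a finite group. Newton's identities bound $\alpha_q$ by its order.
* If $b_i$ is ordinary and $i<q$, a Vandermonde determinant gives $\alpha_i<[H_{i-1}:H_i]$.
* The exponents before the special block, or all of them if $H=H_\infty$ and there is none, therefore sum to at most $4$.
* If the special block has index $i<q$, then $|H_i|\le4g$, where $g=|H_i\cap T|<\infty$. The later exponents sum to at most $|H_i|$. So $\Delta_i$ is a form in $\xi$ of degree at most $4gN$, and Lemma B.1(i) gives $|\alpha_i|=O(N)$.
* If $b_q$ is special, Lemma B.1(ii) gives $|\alpha_q|=O(N)$, after exchanging $F$ and $F'$ if necessary.

By minimality and the binomial theorem, replacing $b_i$ by $o_i$, and $b_q'$ by $o_q'$, changes none of these averages. Hence $\Psi=\prod_{i\le q}o_i^{\alpha_i}$ gives $\Delta=\Delta_0$. Only the special block involves $\eta$, and it does so linearly. For finite $H$, the exponents sum to at most $|H|$.

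For the last assertion, run the same argument with the terms $c_jM^j$ in place of the harmonics. ∎

Haar measure on the real points of $\mathcal V$ is $\mathrm O(3)$-invariant. Therefore
$$\mathbb E[\Theta\Delta]=0\quad\text{for every }H\text{-invariant observable }\Theta=\Theta'\text{ of degree }O(N).\tag{4.2}$$

### 4.2 Aligning the leading harmonics

In both (I) and (II),
$$u_0=cA_1^aA_2^b,\qquad A_i=e_i\cdot\xi,\qquad a\ge b\ge0,\quad a+b=N.$$
Here $e_1,e_2$ are real unit vectors at an angle $\gamma\in(0,\pi)$, and $e_2$ is arbitrary if $b=0$. Because $F_*$ is a tenth power, $c>0$ and $a,b$ are even.

At real points, put $y_i=e_i\cdot\mathbf n$ and $r_i^2=1-y_i^2=4|A_i|^2$. Then
$$\Phi:=|u_0|^2=c^24^{-N}r_1^{2a}r_2^{2b}.$$
Define $\Phi'$ in the same way, with its own axes and exponents. The next lemma is proved in Appendix B.

**Lemma 10.** *Let $D=O(N)$, with $D=0$ if $bb'=0$. Suppose that $(r_1r_2)^{2D}p$ and $(r_1'r_2')^{2D}p'$ are polynomials in $\mathbf n$ of degree $O(N)$. There is $k_1=O(N)$ with the following property. If $k_0\ge D$ and*
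$$\mathbb E[p\Phi^k]=\mathbb E[p'\Phi'^k]$$
*for $k_0\le k\le k_0+k_1$, then this equality holds for all $k\ge k_0$.*

Taking $p=p'=1$ shows that $\Phi$ and $\Phi'$ have the same law. This law determines the parameters:

* The maximum of $\Phi$ gives $c$.
* The lower tail $\mathbb P(\Phi<\epsilon)$ is of order $\epsilon^{1/a}$, which gives $a$ and $b$.
* If $b\ge1$, then $\mathbb P(\Phi>(1-\epsilon)\max\Phi)\sim\epsilon/(2\sqrt{ab}\sin\gamma)$, which gives $\sin\gamma$.

After an orthogonal transformation of $F'$, the axes therefore coincide and $u_0=u_0'$.

### 4.3 Proof of Theorem 2

Suppose that $\rho(F,F')>0$. In each remaining case we contradict (4.2).

**Case 1: $b=0$.** Take $e_1$ along the $x_3$-axis and put $\varrho=|A_1|^2$. In both (I) and (II),
$$u_0=cA_1^N,\qquad u_1=A_1^{N-2}(cN\varrho+c_1),\qquad c_1\in\mathbb R.$$
The function $|u_1|^2-|u_1'|^2$ changes sign at most once in $\varrho$, and it is orthogonal to $1$ and $\Phi$. So it vanishes, which gives $u_1=u_1'$.

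Apply Lemma 9 with $H=H_\infty$. Let $\omega=O(N^2)$ be the total frequency of $\Psi$. It is even, because $-I\in H$. The observables $u_0$ and $u_0\bar u_1$ have frequencies $N$ and $2$. So there is a monomial $\Theta$ in $u_0,u_1,\bar u_0,\bar u_1$ of degree $O(N)$ and frequency $-\omega$.

The function $\Theta\Delta$ is invariant under $H$ and under in-plane rotations. It is thus determined by its values on the equator tilted through the angle $2\arctan x$, for $0<x<1$. The function $\Phi$ is strictly increasing in $x$.

Along this path, the coordinates of $\xi$ and $\eta$ of $T$-weight $\mu\in\{0,\pm1\}$ are constant multiples of $x^{1-\mu}/(1+x^2)$ and $x^{1+\mu}/(1+x^2)$, respectively. A $T$-invariant monomial of frequency $\omega$ and degree $j$ in $\eta$ is therefore a multiple of
$$x^{\omega+2j+2\mu}(1+x^2)^{-\omega-2j},\qquad|\mu|\le j.$$
Here $j=O(N)$. So $\Delta$ is a positive function times a polynomial in $x$ of degree $O(N)$. Also, $\Theta$ is a constant times a real function with at most one zero.

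Hence the real or imaginary part of $\Theta\Delta$ is nonzero and changes sign $O(N)$ times. A polynomial in $\Phi$ of degree $O(N)$ has the same signs, contradicting (4.2).

**Preparation for $b\ge1$.** Let $e_3$ be the unit vector along $e_1\times e_2$, and put $w_i=\bar A_i/A_i$ and $v_j=u_j/u_0$. Define the angle $\delta$ by
$$4A_1\bar A_2=\cos\gamma-y_1y_2+\mathrm i\,(e_3\cdot\mathbf n)\sin\gamma=r_1r_2e^{\mathrm i\delta}.\tag{4.3}$$
Then $w_2/w_1=e^{2\mathrm i\delta}$. The maximum of $\Phi$ is attained only at $\mathbf n=\pm e_3$. It is nondegenerate there, and $\delta=\pm\gamma$.

If $a=b$, we are in situation (II), with $M(\xi)=A_1A_2$ and
$$\tau:=A_1A_2v_1=\tfrac a2(\cos\gamma-y_1y_2)+c_1,\qquad c_1\in\mathbb R.$$
Apply Lemma 10 to $|v_1|^2$ and $|v_1'|^2$. Since $|A_1A_2|$ is a function of $\Phi$, we get $\mathbb E[\tau^2-\tau'^2\mid\Phi]=0$.

Now $\tau=c_1$ where $\Phi=0$, and $\tau=c_1+\frac a2\cos\gamma$ where $\Phi$ is maximal. So $c_1'=c_1$, unless $\cos\gamma=0$ and $c_1'=-c_1$. In that case, reflect $F'$ in $e_1^\perp$. We may thus assume $u_1=u_1'$. If $a>b$, this is automatic, since $v_1=aw_1+bw_2$.

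Let $H$ be the group of orthogonal maps that preserve $u_1$ and each of the lines $\mathbb Re_1$, $\mathbb Re_2$. It contains $-I$ and the half-turn about $e_3$. It has order $8$ if $\gamma=\pi/2$ and either $a>b$ or $c_1=0$. Otherwise it has order $4$. Lemma 9 gives an $H$-invariant form $\Delta(\xi)\ne0$ of even degree $m\le8N$.

Let $\Theta$ be a polynomial of degree $O(N)$ and frequency $-m$ in $v_1,\bar v_1$. In situation (I), also allow $v_2,v_3$ and their conjugates. Then $\Theta\Phi^k$ is an observable for $k\ge\deg\Theta$. The function $\Theta\Delta$ satisfies the hypothesis of Lemma 10, because each $\xi_i\bar\xi_j$ is a polynomial in $\mathbf n$ of degree at most two. By (4.2), Lemma 10 and the Weierstrass theorem,
$$\mathbb E[\Theta\Delta\,\psi(\Phi)]=0\quad\text{for all continuous }\psi\text{ vanishing near }0.\tag{4.4}$$

**Case 2: situation (II) with $b\ge1$.** We may take $\Delta=M(\xi)^j$.

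Suppose $a=b$. Then $\Delta v_1^{m/2}=\tau^j$, which contradicts (4.4) if $j$ is even. If $j$ is odd, the $H$-invariance of $\Delta$ implies $(\cos\gamma,c_1)\ne(0,0)$. So $\tau$ has constant nonzero sign near one end of the range of $\Phi$, which again contradicts (4.4).

Suppose $a>b$, with $M(\xi)=A_1^{a_0}A_2^{b_0}$. Then
$$\operatorname{Re}(\Delta v_1^{m/2})=|\Delta|\,h(\delta),\qquad h(\delta)=\operatorname{Re}\big[e^{-\mathrm ijb_0\delta}(a+be^{2\mathrm i\delta})^{m/2}\big].$$
The trigonometric polynomial $h$ is even, and $h(0)\ne0$.

If $\gamma=\pi/2$, invariance makes $jb_0$ even. Then $h$ is symmetric about $\pi/2$ and keeps one sign near $\pm\gamma$. Otherwise, either $h$ or $h\cdot(\sin^2\delta-\sin^2\gamma)$ keeps one sign near $\pm\gamma$. Since $|v_1|^2=N^2-4ab\sin^2\delta$, each possibility contradicts (4.4).

**Case 3: situation (I) with $b\ge1$.** Here $a>b$, and $v_1,v_2,v_3$ are the first elementary symmetric functions of $a$ copies of $w_1$ and $b$ copies of $w_2$. The second and third centered power sums are nonzero multiples of $(w_2-w_1)^2$ and $(w_2-w_1)^3$. So $\Theta$ may be $|w_2-w_1|^4$ times any polynomial in $w_1,w_2,\bar w_1,\bar w_2$ of degree $O(N)$ and frequency $-m$. Take
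$$\Theta=|w_2-w_1|^4\,w_1^{m/2}\,(e^{2\mathrm i\delta}-e^{2\mathrm i\gamma})^l\,(e^{2\mathrm i\delta}-e^{-2\mathrm i\gamma})^{2m+1},$$
omitting the last factor if $\gamma=\pi/2$. We now choose $l$.

We have $\Delta w_1^{m/2}=|A_1|^m\Delta(\xi/A_1)$, and the map from $\mathbf n$ to the point $[\xi]$ of the conic is conformal. So the leading Taylor term of this function at $e_3$ is a multiple of $\zeta^j$, where $\zeta$ is a complex linear coordinate on the tangent plane and $j\le2m$. The half-turn about $e_3$ shows that $j$ is even.

By (4.3), $\cot\delta-\cot\gamma$ begins at $e_3$ with the quadratic form
$$q=\big(\tfrac12|\zeta|^2\cos\gamma-y_1y_2\big)/\sin\gamma,$$
which is nonzero and traceless.

Choose linear coordinates in which the Hessian of $\log\Phi$ is scalar and $q$ is diagonal. On the unit circle, $q=\alpha+\beta\cos2\vartheta$ with $\beta\ne0$. The part of $\zeta^j$ that is even in $\vartheta$ is a polynomial in $\cos2\vartheta$ of degree at most $j/2$. It is nonzero at $\vartheta=0$. Hence $\int\zeta^jq^l\,d\vartheta\ne0$ for some $l\le j/2$.

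By Laplace's method, $e_3$ contributes a nonzero term of order $k^{-1-j/2-l}$ to $\mathbb E[\Theta\Delta(\Phi/\max\Phi)^k]$. If $\gamma=\pi/2$, then $-e_3$ contributes the same term, by $H$-invariance. Otherwise $\Theta$ vanishes at $-e_3$ to order at least $4m+2>j+2l$, and that contribution is negligible. This contradicts (4.4), and Theorem 2 is proved. ∎

### 4.4 Proof of the upper bound in Theorem 3

Hermite polynomials give unbiased estimators of the tensors $\mathbb Ef^{\otimes m}$, $m\le d$, as in [BRW17]. Their total mean squared error is at most $C\sigma^{2d}/n$. Let $\hat F$ be a molecule in the unit ball whose moments are closest to these estimates. The distance $\mathsf m(\hat F,F)$ between the moments of $\hat F$ and $F$ is at most twice the estimation error.

The functions $\rho$ and $\mathsf m$ are continuous and semialgebraic on a compact semialgebraic set, and $\mathsf m=0$ implies $\rho=0$. The Łojasiewicz inequality [BCR98, Corollary 2.6.7] gives $\rho\le C\mathsf m^{2\kappa}$ for some $\kappa\in(0,1]$. Jensen's inequality finishes the proof. ∎

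## 5. Minimax lower bounds

### 5.1 Moment matching

We adapt the coprime frequencies of [BRW17]. An additional reflection doubles the number of matching moments.

*Proof of Theorem 1.* Let $l\ge3$ be the largest odd integer not exceeding $L$, and put $w=x_1+\mathrm ix_2$. On one shell, take
$$F_{A,B}=x_3^2+\operatorname{Re}(Aw^l)+\operatorname{Re}(Bx_3w^{l-1}),\qquad A,B\in\mathbb C.$$
A moment of order $m$ is a polynomial of degree at most $m$ in $A,\bar A,B,\bar B$. It is invariant under $T$ and under $x_3\mapsto-x_3$. Each of its monomials $A^p\bar A^{p'}B^q\bar B^{q'}$ therefore satisfies
$$(p-p')l+(q-q')(l-1)=0,\qquad q-q'\text{ even}.$$
So $(p-p',q-q')$ is a multiple of $(2l-2,-2l)$. Moments of order less than $4l-2$ thus depend only on $|A|$ and $|B|$.

An orthogonal map between two such molecules preserves the even part $x_3^2$, so it lies in $H_\infty$. This group preserves $\operatorname{Re}(A^{2l-2}\bar B^{2l})$. Hence $(A,B)=(1,1)$ and $(1,e^{\mathrm i\pi/(2l)})$ give different orbits, and $d\ge4l-2$. ∎

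### 5.2 Proof of the lower bound in Theorem 3

Take two inequivalent molecules in the unit ball whose moments agree up to order $d-1$. Multiply both by $\epsilon\le1$, and subtract the common mean from their images. The centered images lie in a ball of radius $r\le C\epsilon$. The $\chi^2$ computation of [BRW17, Appendix A] applies to any such pair of mixing measures and gives
$$\chi^2\le e^{r^2/(2\sigma^2)}\sum_{m\ge d}\frac{4r^{2m}}{\sigma^{2m}m!}\le C(\epsilon/\sigma)^{2d}.$$
Choose $\epsilon=c(\sigma n^{-1/(2d)}\wedge1)$ and apply Le Cam's two-point method. ∎

## Appendix A. The structure of a gap

*Proof of Lemma 6.* **Step 1: one line.** Put $\xi=e(z)$ and let $\eta\in\mathbb C^3$ be free. By invariance and homogeneity, $S_{r,\lambda}$ still vanishes for $\beta<r\le R$. Work over $\mathbb C(z,\eta)$ and normalize $E(0)=1$. Modulo $t^{R+1}$, the product $E(t)E(\lambda t)E(-(1+\lambda)t)$ is a polynomial $W_\lambda(t)$ of degree at most $\beta$.

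Let $\Lambda=\partial_tE/E$. Differentiating at $\lambda=0$ gives
$$\partial_\lambda W_\lambda|_{\lambda=0}\equiv t\,W_0(t)\big(\Lambda(0)-\Lambda(-t)\big)\pmod{t^{R+1}}.$$
So $\Lambda$ agrees modulo $t^R$ with a rational function $\hat\Lambda$ of degree at most $\beta$. It follows that
$$\hat\Lambda(t)+\lambda\hat\Lambda(\lambda t)-(1+\lambda)\hat\Lambda(-(1+\lambda)t)=\partial_tW_\lambda/W_\lambda.$$
Indeed, the difference has degree at most $4\beta<R$ and vanishes to order $R$.

For generic $\lambda$, the three terms on the left have disjoint finite poles. So $\hat\Lambda$ has simple poles with positive integer residues, of sum at most $\beta$. Comparison at infinity shows that its polynomial part is a constant $w$. Therefore
$$E(t)\equiv e^{wt}p(t)\pmod{t^{R+1}},\qquad\deg p\le\beta.$$

**Step 2: all lines.** The coefficient of $t^{\beta+1}$ in $e^{-wt}E(t)$ vanishes. This is a monic homogeneous equation for $w$ over the integrally closed ring $\mathbb C(z)[\eta]$. So $w=\ell_z(\eta)$ is a linear form. Setting $\eta=\xi$ gives $\ell_z(\xi)=1$.

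On the plane $\{\ell_z(\eta)=0\}$, the coefficients $u_j$ with $\beta<j\le R$ vanish. Hence $F_*-\ell_z^{N-\beta}G_z$ vanishes to order $R+1$ at $e(z)$, for some form $G_z$ of degree $\beta$ that is rational in $z$.

The derivative $\partial_z(\ell_z^{N-\beta}G_z)$ then vanishes to order $R$ at $e(z)$. It equals $\ell_z^{N-\beta-1}$ times a form of degree $\beta+1<R$, so it is zero. Thus $F_1=\ell_z^{N-\beta}G_z$ is independent of $z$, and it has the same $u_0,\dots,u_R$ as $F_*$.

A polynomial in $t$ with nonzero constant term and at most $\beta+1$ distinct roots is determined by its first $R+1$ coefficients. To see this, compare logarithmic derivatives. Applying this to $F_1$ and its conjugate shows that $F_1$ is real. Its linear factor of multiplicity at least $N-\beta>N/2$ can then be taken real as well.

The same uniqueness shows that the images of $F_1$, up to scale, form a variety of dimension $\dim Y(\mathcal Y_R)$.

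**Step 3: dimension at most two.** Write $F_1=x_3^aG$ with $x_3\nmid G$ and $\deg G=b<a$. Note that $Q\nmid G$.

Consider the great circle that crosses the equator at longitude $\theta$ and inclination $\psi$, with $\varphi$ measured from the crossing. The images of $F_1$ on these circles vanish at $\varphi=0$, which is a proper closed condition. So the corresponding images $g_{\theta,\psi}$ of $G$, up to scale, lie in an irreducible variety $\Gamma$ of dimension at most one.

*Suppose that $G$ is not constant on the equator.* Then $\Gamma$ is the closure of the set of complex translates of $g_{0,0}$. It is invariant under translation, so it contains every nonzero image of $G$. Because $Q\nmid G$, its only additional points are $e^{\pm\mathrm ib\varphi}$.

Take a projective line that is not tangent to the conic and not contained in $\{G=0\}$. By the above, it meets $\{G=0\}$ either in the generic number of distinct points, or in a single point of the conic.

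A generic tangent to a nonlinear component of $\{G=0\}$ does neither. So all components are lines. If there were at least two, a generic line through an intersection point would show that all of them pass through one point of the conic. By reality they would also pass through its conjugate, which is impossible. Hence $G=c\ell_2^b$.

*Suppose that $G$ is constant on the equator but is not a function of $x_3$.* On the sphere near the equator,
$$G=h(x_3)+x_3^mg(\theta)+O(x_3^{m+1}),$$
where $m\ge1$, $\deg h<m$, $h(0)\ne0$, and $g$ is nonconstant. Let $c_j(\theta,\psi)$ be the Taylor coefficients of $g_{\theta,\psi}$ at $\varphi=0$. Since $c_0$ is a nonzero constant, any two of them are functionally dependent.

Now $c_m$ equals $g(\theta)\sin^m\psi$ plus a function of $\psi$. If $h$ is nonconstant, some earlier $c_j$ with $j\ge1$ is a nonzero multiple of $\sin^j\psi$, which is independent of $c_m$.

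If $h$ is constant, then $c_m=g\sin^m\psi$ and $c_{m+1}/c_m=\partial_\theta g/g+O(\psi)$. These are independent, because $g$ is real, periodic and nonconstant, so that $\partial_\theta g/g$ is nonconstant. Both possibilities are contradictory. ∎

## Appendix B. Additional lemmas

**Lemma B.1.** *Let $T\subset J\subset H_\infty$ be a subgroup. Let $b$ be a block (4.1) in which $P$ has degree at most $N$ and is not $T$-invariant. Let $J_b$ be its stabilizer and $g=|J_b\cap T|$.*

*(i) If $\Delta\ne0$ is a $J_b$-invariant form in $\xi$ of degree at most $4gN$, then $\langle b^\alpha\Delta\rangle_J\ne0$ for some $|\alpha|=O(N)$.*

*(ii) If $b'\notin Jb$ is a block of the same shape and degrees, then $\langle b^\alpha-b'^{\,\alpha}\rangle_J\ne0$ for some $|\alpha|=O(N)$.*

*Proof.* **Step 1: rigidity.** Suppose that $b'(k(v)v)=b(v)$ for a holomorphic map $k$ from a small open subset of $\mathcal V$ to $J_{\mathbb C}$. We claim that $k$ is a constant element of $J$.

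The first coordinate reads $P'(k\xi)=P(\xi)$. So $P'$ is not $T$-invariant, and for generic $\xi$ this equation has finitely many solutions $k$. Hence $k$ depends only on $\xi$.

For fixed $\xi$, the admissible $\eta$ form a parabola that spans the affine plane $\{\xi\cdot\eta=\frac12\}$. The second coordinate then shows that $P$ and $P'\circ k$, with $k$ frozen, have the same differential along the cone at $\xi$. Differentiating $P'(k(\xi)\xi)=P(\xi)$ now gives $dk=0$, because the derivative of $P$ along $T$ is generically nonzero.

Finally, the components of a real harmonic with opposite $T$-weights have equal norms. This forces $k\in J$.

**Step 2: detection on one orbit.** Fix a generic $v$. The curve $J_b\backslash J_{\mathbb C}v$ consists of at most four copies of $\mathbb C^*$. On each copy, with coordinate $\theta$, averaging over $T$ takes the constant term. Step 1 with $b'=b$ shows that $b$ is generically injective on this curve.

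By reality, the extreme exponents of $b$ are $\pm\mu$ for some $1\le\mu\le N/g$. After a linear change of coordinates, write $b=(p,q)$ with $p$ attaining both.

Let $\Delta$ be a nonzero function on the curve whose exponents are $O(N\mu)$. We construct a polynomial $\Psi$ of degree $O(N)$ with $\langle\Psi(b)\Delta\rangle_J(v)\ne0$.

Choose a component on which $\Delta\ne0$. Let $\Pi_1$ be the product of the equations of the images of the other components, so that $\deg\Pi_1\le6\mu$. On the chosen component, put
$$\Pi(x,y)=\prod_{p(\theta)=x}(y-q(\theta)),\qquad\Lambda_j(x,y)=\sum_{p(\theta)=x}\theta^j\frac{\Pi(x,y)}{y-q(\theta)}.$$
These are polynomials. Their growth at infinity shows that $\deg\Pi\le2\mu$ and $\deg\Lambda_j\le2\mu+|j|/\mu$. Moreover, $\Lambda_j(b)=\theta^j\,\partial_y\Pi(b)$.

By generic injectivity, $\Pi_1(b)\,\partial_y\Pi(b)\,\Delta$ is a nonzero Laurent polynomial. Its exponents are $O(N\mu)$. If $\theta^{-j}$ occurs in it, then $\Psi=\Pi_1\Lambda_j$ has the required property. This proves (i).

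**Step 3: proof of (ii).** Suppose that the averages agree up to a sufficiently large degree $O(N)$. On each component of $J_{\mathbb C}v$, the map $b'$ is constant or proper. So its image is closed, and it is cut out by polynomials $\Pi'$ of degree at most $8N$.

For each such $\Pi'$, we have $\langle\Psi(b)\Pi'(b)\rangle_J(v)=0$ whenever $\deg\Psi=O(N)$. Step 2 gives $\Pi'(b)=0$ on the orbit. Thus $b(v)\in b'(J_{\mathbb C}v)$ for generic $v$. Step 1 now gives $b'\in Jb$. ∎

*Proof of Lemma 10.* The argument is a difference-equation version of Shidlovskii's zero estimate.

**Step 1: two families of integrals.** By symmetry and $|\mathbf n|=1$, the polynomial $(r_1r_2)^{2D}p$ may be replaced by a combination of the functions $r_1^{2i}r_2^{2j}$ and $r_1^{2i}r_2^{2j}(\cos\gamma-y_1y_2)$, with $i,j=O(N)$. Put $s=\sin^2\gamma$ and
$$t_j=\frac{(\alpha+\beta-j)!\,(\frac12)_j(-s)^j}{j!^2\,(\alpha-j)!\,(\beta-j)!},\qquad\mu_{\alpha,\beta}(q)=\sum_{j=0}^{\min(\alpha,\beta)}t_j\,q(j).$$

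Let $Z$ be a standard Gaussian vector in $\mathbb R^3$. For a small symmetric $2\times2$ matrix $W$, put $\tau=\sum W_{il}\,e_i\cdot e_l$. The Gaussian determinant formula gives
$$\mathbb E\exp\Big(\tfrac12\sum W_{il}\big[(e_i\cdot e_l)|Z|^2-(e_i\cdot Z)(e_l\cdot Z)\big]\Big)=(1-\tau)^{-1/2}(1-\tau+s\det W)^{-1/2}.$$
Comparing coefficients yields
$$\mathbb E[r_1^{2\alpha}r_2^{2\beta}]=\frac{\alpha!\,\beta!}{(\frac32)_{\alpha+\beta}}\,\mu_{\alpha,\beta}(1),$$
$$\mathbb E[r_1^{2\alpha}r_2^{2\beta}(\cos\gamma-y_1y_2)]=\frac{\alpha!\,\beta!\cos\gamma}{(\frac32)_{\alpha+\beta+1}}\,\mu_{\alpha,\beta}(\alpha+\beta+1-j).$$

**Step 2: a recurrence of bounded size.** The ratio $t_{j+1}/t_j$ shows that $\mu_{\alpha,\beta}$ annihilates
$$\mathcal Tq=j^2(\alpha+\beta+1-j)\,q(j-1)+s(j+\tfrac12)(\alpha-j)(\beta-j)\,q(j)$$
for every polynomial $q$. The leading term of $\mathcal Tj^i$ is $(s-1)j^{i+3}$ if $s<1$, and $(i+\frac32)j^{i+2}$ if $s=1$. So every value of $\mu_{\alpha,\beta}$ reduces to the vector $\mathbf v(\alpha,\beta)=(\mu_{\alpha,\beta}(j^i))_{i=0,1,2}$, with coefficients polynomial in $\alpha,\beta$.

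For $\alpha\ge1$, we also have
$$\mu_{\alpha,\beta}\big((\alpha-j)q\big)=\mu_{\alpha-1,\beta}\big((\alpha+\beta-j)q\big),\qquad(\mathcal T1)(\alpha)=\alpha^2(\beta+1).$$
Every polynomial is thus a multiple of $\alpha-j$ plus a scalar multiple of $\mathcal T1$. So $\mathbf v(\alpha,\beta)$ is obtained from $\mathbf v(\alpha-1,\beta)$ by a rational matrix of bounded degree, with denominator $\alpha^2(\beta+1)$. The same holds with $\alpha$ and $\beta$ exchanged.

Take $(\alpha,\beta)=(ak-D,bk-D)$, include the scalar prefactors, and stack the vectors for $\Phi$ and $\Phi'$. We obtain $\mathbf w(k)\in\mathbb C^6$ with
$$\mathbf w(k+1)=A(k)\mathbf w(k),\qquad I(k):=\mathbb E[p\Phi^k]-\mathbb E[p'\Phi'^k]=R_0(k)\mathbf w(k).$$
The matrix $A$ and the row $R_0$ are rational of degree $O(N)$, and they have no poles at integers $k\ge D$.

**Step 3: propagation of zeros.** Put $R_{i+1}(k)=R_i(k+1)A(k)$, so that $I(k+i)=R_i(k)\mathbf w(k)$. The span $\mathcal R$ of these rows over $\mathbb C(k)$ has a basis $R_0,\dots,R_{r-1}$ with $r\le6$.

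Call an integer $k\ge D$ *good* if every row of $\mathcal R$ that is regular at $k$ annihilates $\mathbf w(k)$. If $k$ is good, so is $k+1$, because $\mathcal R$ is stable under $R(\cdot)\mapsto R(\cdot+1)A(\cdot)$.

A nonzero maximal minor of the basis has $O(N)$ zeros. So for a suitable $k_1=O(N)$, it is nonzero at some $k\in[k_0,k_0+k_1-6]$. There, every regular row of $\mathcal R$ is a combination of the basis with regular coefficients. Since $I(k)=\dots=I(k+r-1)=0$, this $k$ is good. All later integers are then good, and $I$ vanishes at each of them. ∎

## References

[APS18] E. Abbe, J. M. Pereira and A. Singer. Estimation in the group action channel. *IEEE ISIT*, 2018.

[AV09] F. Amoroso and E. Viada. Small points on subvarieties of a torus. *Duke Math. J.* 150, 2009.

[BBE26] A. Balanov, T. Bendory and D. Edidin. Group-invariant moments under tomographic projections. arXiv:2604.08330.

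[BBE+26] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892.

[BBK+23] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66, 2023.

[BCR98] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BRW17] A. S. Bandeira, P. Rigollet and J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

[Cha89] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* 117, 1989.

[CP99] M. Chardin and P. Philippon. Régularité et interpolation. *J. Algebraic Geom.* 8, 1999.

[FLS+24] Z. Fan, R. R. Lederman, Y. Sun, T. Wang and S. Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. *Ann. Statist.* 52, 2024.

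[Kam80] Z. Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. *J. Theoret. Biol.* 82, 1980.

[Laz04] R. Lazarsfeld. *Positivity in Algebraic Geometry I*. Springer, 2004.

[Pan09] V. M. Panaretos. On random tomography with unobservable projection angles. *Ann. Statist.* 37, 2009.
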